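\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\setlist[enumerate]{label={\it(\alph*)}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\bar x}
\newcommand{\eps}{\varepsilon}
\newcommand{\rb}{{\rm b}}
\newcommand{\rs}{{\rm s}}
\newcommand{\rt}{{\rm t}}
\newcommand{\rh}{{\rm h}}
\newcommand{\rp}{{\rm p}}
\newcommand{\SC}{\mathcal C}
\newcommand{\SI}{\mathcal I}
\newcommand{\SJ}{\mathcal J}
\newcommand{\SO}{\mathcal O}
\newcommand{\ST}{\mathcal T}
\newcommand{\SU}{\mathcal U}
\newcommand{\SV}{\mathcal V}
\newcommand{\SX}{\mathcal X}
\newcommand{\SZ}{\mathcal Z}
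\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{Predicted-Flow Control Barrier Functions with\\ Well-Posedness, Sampling, and Stationarity Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Predicted-flow control barrier functions (P-CBFs) certify that a parametrized plan is safe over a prediction horizon while the plan is being optimized.
However, the existing safety theorem for non-control-affine systems assumes that the closed loop has a unique solution, does not cover the discretized quadratic program (QP) that is implemented, and gives no bound on optimality.
This article shows that the solution can fail to exist and that the discretized QP can be infeasible.
It then presents a control computed from one convex program with finitely many soft constraints.
Given a forward invariant backup set, a completeness condition, and a bound on the horizon-sampling error, every certified initial state has a solution that remains certified for all time.
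Boundary states are included, and no constraint qualification is needed.
If the data have locally Lipschitz derivatives, then the solution is unique.
If the safe set and parameter set are also compact, then the same set is invariant when the program is solved only at sufficiently frequent update times.
If, further, the backup set is strictly safe and the terminal and parameter constraints satisfy a qualification, then a tuning with large gain $\kappa$ makes the time-averaged Karush--Kuhn--Tucker residual $O(1/\kappa)$ for the planning problem with an arbitrarily small fixed tightening.
For convex planning problems, this also bounds the optimality gap.
For polytopic control limits, a spline plan with resets retains these guarantees and keeps the time shift within one knot interval.
\end{abstract}

\section{Introduction}

Control barrier functions (CBFs) express forward invariance through inequalities that can be imposed on the control by a quadratic program (QP) \cite{ames}.
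Input limits can make these inequalities infeasible.
Backup CBFs address this difficulty by requiring that the trajectory predicted under a backup control be safe and end in a known invariant set \cite{gurriet}.
Since the backup control is fixed, that prediction does nothing to improve performance.

Trajectory-space methods \cite{vahs} and predicted-flow CBFs (P-CBFs) \cite{sh1,sh2} instead treat the parameters of a plan as states, which are steered to reduce a finite-horizon cost.
The closest work to this article is by Safari and Hoagg \cite{sh2}, who treat non-control-affine systems and prove that the convex program defining their control is feasible on a certified set $\Psi$.
Their main result \cite[Cor.~2]{sh2} states that the closed-loop solution remains in $\Psi$, provided that it exists and is unique.
Three questions remain.
First, existence is assumed for a feedback that can be discontinuous and is defined only on $\Psi$.
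Second, the implemented QP samples both the prediction horizon and real time, and neither sampling is covered by the theorem.
Third, nothing is proved about how well the cost is minimized.
Section~\ref{sec:example} shows that existence, and feasibility after discretization, can both fail for a single integrator.

Similar questions have been studied for control-affine safety filters.
Optimization-based controls need not be locally Lipschitz, even if they are strictly feasible \cite{mestres}.
Cohen et al.\ \cite{cohen} obtain continuity and finite reductions for infinitely many constraints under regularity conditions that include strict feasibility, and \cite{alan} proves feasibility of smoothed backup CBFs under a strict safety condition.
Uzun and Da\c{s} \cite[Thm.~3]{uzun} give an always-feasible semi-infinite QP and prove global existence from states with positive safety margin.
Rabiee and Hoagg \cite[Thm.~1]{rabiee} obtain a continuous control and exact invariance from finitely many prediction samples, by applying the backup control throughout a layer along the boundary.
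These filters do not optimize a plan.
Optimization dynamics that run with the plant are used in model predictive control \cite{dehaan,nicotra}, where the emphasis is on stabilization.
Safe gradient flows \cite{allibhoy} and their ergodic rates \cite{wang} concern optimization problems that do not change with time.

This article answers the three questions with one new control.
Theorem~\ref{thm:main} proves global existence and safety from every point of $\Psi$, given an invariant backup set, a completeness condition, and a bound on the horizon-sampling error.
It gives uniqueness if the data have locally Lipschitz derivatives, and it needs neither strict feasibility nor \cite[Assumption~2]{sh2}.
Under the assumptions of \cite{sh2}, the new control satisfies the P-CBF inequalities of \cite{sh2}, and it can be tuned to converge to the control of \cite{sh2} at each strictly feasible state.
For compact safe and parameter sets and Lipschitz derivatives, Theorem~\ref{thm:hold} shows that a sufficiently fast sample-and-hold update loses no part of $\Psi$.
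Theorem~\ref{thm:opt} then gives an $O(1/\kappa)$ closed-loop stationarity bound for a slightly tightened planning problem, which may be nonconvex.
It requires a strictly safe backup set and a qualification on the terminal and parameter constraints, but none on the infinitely many path constraints.
Finally, in \cite{sh2} the backup control can displace the plan from the entire horizon.
Corollary~\ref{cor:renew} keeps all but two knot intervals of the horizon available for planning if the control limits are a polytope.

Several ingredients come from earlier work.
The augmented dynamics, and the feasibility of following the current plan, are from \cite{sh2}.
Blending an optimizer with a safe fallback is from \cite{rabiee}.
Lipschitz continuity of soft QPs appears in \cite{albustami}, and margins for sample-and-hold CBF controls appear in \cite{breeden}.
Tightening that grows along the horizon is used for inexact predictive control in \cite{rubagotti}, and resetting expired plan parameters is used in \cite{dehaan}.

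\section{Preliminaries}

Let $\|\cdot\|$ be the Euclidean norm, $[a]_+\triangleq\max\{a,0\}$, and $\sat a\triangleq\min\{[a]_+,1\}$.
The following is Nagumo's theorem combined with the usual continuation argument; see \cite[Ch.~1]{aubin}.

\begin{lemma}\rm\label{lem:nagumo}
Let $\SC\subseteq\R^q$ be closed, and let $\nu\colon\SC\to\R^q$ be continuous.
Assume that for all $y\in\SC$,
\begin{equation}\label{eq:tangent}
\liminf_{t\downarrow0}\,t^{-1}\operatorname{dist}(y+t\nu(y),\SC)=0.
\end{equation}
Then, from each point of $\SC$, the equation $\dot y=\nu(y)$ has a continuously differentiable solution $y\colon[0,t_{\rm m})\to\SC$ such that $t_{\rm m}=\infty$ or $y$ is unbounded.
\end{lemma}

The next result is a version of \cite[Thm.~4]{albustami}.

\begin{lemma}\rm\label{lem:soft}
Let $\SV$ be nonempty, compact, and convex, let $Q$ be symmetric positive definite, and define
\[
P(v;\zeta)\triangleq cv+v^\top Qv+M\sum_{i=1}^{q}[b_i-a_iv]_+^2,
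\]
where $\zeta\triangleq(c,M,a_1,b_1,\ldots,a_q,b_q)$ and $M>0$.
Then, $P(\cdot\,;\zeta)$ has a unique minimizer on $\SV$, and the minimizer and minimum value are locally Lipschitz in $\zeta$.
\end{lemma}

\begin{proof}
Existence and uniqueness follow from compactness and strong convexity.
Let $v_1,v_2$ be the minimizers for $\zeta_1,\zeta_2$, and let $P'$ be the derivative in $v$.
Strong convexity and the two first-order optimality conditions yield
\[
2\lambda_{\min}(Q)\|v_1-v_2\|^2\le[P'(v_1;\zeta_2)-P'(v_2;\zeta_2)](v_1-v_2)\le[P'(v_1;\zeta_2)-P'(v_1;\zeta_1)](v_1-v_2).
\]
The result follows because $P$ and $P'$ are Lipschitz in $(v,\zeta)$ on bounded sets.
\end{proof}

\section{Predicted-Flow Control Barrier Functions}

This section recalls the setting of \cite{sh2} in a slightly more general form.
Consider
\begin{equation}\label{eq:plant}
\dot x(t)=f(x(t),u(t)),
\end{equation}
where $x(t)\in\R^n$, $u(t)\in\SU\subseteq\R^m$, and $f$ is continuously differentiable on an open set containing $\R^n\times\SU$.
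Let $h_\rs,h_\rb\colon\R^n\to\R$, $k_1,\ldots,k_r\colon\R^d\to\R$, and $u_\rb\colon\R^n\to\SU$ be continuously differentiable.
The \textit{safe set}, \textit{backup set}, and \textit{parameter set} are
\[
\SC_\rs\triangleq\{x\colon h_\rs(x)\ge0\},\qquad
\SC_\rb\triangleq\{x\colon h_\rb(x)\ge0\},\qquad
\Theta\triangleq\{\theta\colon k_1(\theta)\ge0,\ldots,k_r(\theta)\ge0\},
\]
where $\SC_\rb\subseteq\SC_\rs$.
We call $u_\rb$ the \textit{backup control} and write $f_\rb(x)\triangleq f(x,u_\rb(x))$.

Fix a horizon $T>0$.
The \textit{planning control} $\pi(s,x;\theta)$ and its partial derivatives in $(x,\theta)$ are continuous on $\R\times\R^n\times\R^d$.
We require that $\pi(s,x;\theta)\in\SU$ if $s\ge0$ and $\theta\in\Theta$, and that
\begin{equation}\label{eq:tail}
\pi(s,x;\theta)=u_\rb(x)\quad\text{for all }s\ge T.
\end{equation}
For convex $\SU$, this includes the construction in \cite{sh2}, namely,
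\begin{equation}\label{eq:blend}
\pi(s,x;\theta)=[1-\xi(s)]u_\rp(s;\theta)+\xi(s)u_\rb(x),
\end{equation}
where $u_\rp$ is an admissible parametric plan and $\xi$ rises smoothly from $0$ to $1$ by time $T$.
For $s<0$, we extend \eqref{eq:blend} by its value at $s=0$.

The executed control is $u=\pi(\gamma,x;\theta)$, where the parameter $\theta$ and the \textit{time shift} $\gamma$ satisfy $\dot\theta=\omega\in\Omega$ and $\dot\gamma=z\in\SZ$.
The sets $\Omega$ and $\SZ$ are closed and convex, with $0\in\Omega$ and $[0,1]\subseteq\SZ$.
Let $F(s,x,\theta)\triangleq f(x,\pi(s,x;\theta))$, and regard $\bx\triangleq(x,\theta,\gamma)$ and $v\triangleq(\omega,z)$ as column vectors.
Then,
\begin{equation}\label{eq:aug}
\dot{\bx}=\bar f(\bx)+\bar gv,\qquad
\bar f(\bx)\triangleq\begin{bmatrix}F(\gamma,x,\theta)\\0\end{bmatrix},\qquad
\bar g\triangleq\begin{bmatrix}0\\I_{d+1}\end{bmatrix}.
\end{equation}

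The \textit{predicted flow} $\varphi(\cdot\,;\bx)$ is the solution to
\[
\frac{\partial\varphi}{\partial\tau}(\tau;\bx)=F(\gamma+\tau,\varphi(\tau;\bx),\theta),\qquad\varphi(0;\bx)=x.
\]
Thus, $\varphi(\tau;\bx)$ is $\phi(\gamma+\tau;\bx)$ in the notation of \cite{sh2}.
Let $\SO$ be the open set of $\bx$ for which this solution exists on $[0,T]$.
We assume throughout that $\R^n\times\Theta\times[0,\infty)\subseteq\SO$.

Next, let $\rho\ge0$ be such that $h_\rs\ge\rho T$ on $\SC_\rb$.
The value $\rho=0$ is always allowed, and $\rho>0$ is needed only in Section~\ref{sec:opt}.
Define the \textit{path constraints}
\[
G_\tau(\bx)\triangleq h_\rs(\varphi(\tau;\bx))-\rho\tau,\qquad\tau\in[0,T].
\]
Let $\SI_0$ be a finite index set disjoint from $[0,T]$, and let $G_i$, $i\in\SI_0$, be the functions
\[
\psi_\rt(\bx)\triangleq h_\rb(\varphi(T;\bx)),\qquad k_1(\theta),\ \ldots,\ k_r(\theta),\qquad\gamma.
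\]
The disjoint union $\SI\triangleq[0,T]\cup\SI_0$ is compact, and the \textit{certified set}
\[
\Psi_\rho\triangleq\{\bx\in\SO\colon G_i(\bx)\ge0\text{ for all }i\in\SI\}
\]
is closed.
At each $\bx\in\Psi_\rho$, the executed control is in $\SU$, and the entire prediction, including $x$, is in $\SC_\rs$.
The P-CBF pair of \cite{sh2} consists of $\psi_\rs(\bx)\triangleq\min_{\tau\in[0,T]}h_\rs(\varphi(\tau;\bx))$ and $\psi_\rt$, and the set certified there is $\Psi\triangleq\Psi_0$.
Finally, define
\[
\dot G_i(\bx,\hat v)\triangleq G_i'(\bx)[\bar f(\bx)+\bar g\hat v],
\]
which is affine in $\hat v$.

\section{Problem Formulation}

Let $W$ and $R$ be continuously differentiable, and consider the cost
\[
J(\bx)\triangleq W(\varphi(T;\bx))+\int_0^TR\big(\varphi(\tau;\bx),\pi(\gamma+\tau,\varphi(\tau;\bx);\theta)\big)\,{\rm d}\tau.
\]

\begin{problem}\rm
Design a feedback $v$ from finitely many affine constraints such that \eqref{eq:aug} has a solution in $\Psi_\rho$ on $[0,\infty)$ from every $\bx_0\in\Psi_\rho$, and such that $\theta(t)$ is, on average, nearly stationary for the minimization of $J$ subject to $\bx\in\Psi_\rho$.
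\end{problem}

We use the following assumptions.

\begin{assumption}\rm\label{as:backup}
$\SC_\rb$ is forward invariant for $\dot x=f_\rb(x)$.
\end{assumption}

\begin{assumption}\rm\label{as:complete}
Either $\SC_\rs$ is bounded, or $\SU$ is compact and \eqref{eq:plant} is forward complete for all measurable $\SU$-valued controls.
\end{assumption}

\begin{assumption}\rm\label{as:lip}
The functions $f'$, $h_\rs'$, $h_\rb'$, $k_j'$, $W'$, $R'$, $\pi$, $\partial\pi/\partial x$, and $\partial\pi/\partial\theta$ are locally Lipschitz in all arguments.
\end{assumption}

Assumption~\ref{as:complete} takes the place of the forward completeness for bounded continuous controls in \cite{sh2}, and it is used only to exclude finite escape.
Assumption~\ref{as:lip} allows plans that are piecewise linear in time, and it is not needed for existence.

\begin{lemma}\rm\label{lem:reg}
The maps $\bar f$, $J'$, and $(i,\bx)\mapsto(G_i(\bx),G_i'(\bx))$ are continuous for $\bx\in\SO$ and $i\in\SI$.
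Under Assumption~\ref{as:lip}, they are locally Lipschitz.
\end{lemma}

\begin{proof}
Since $F$ and its partial derivatives in $(x,\theta)$ are continuous, differentiable dependence on initial data and parameters \cite[Ch.~V, Thm.~3.1]{hartman} implies that $\varphi$ is continuously differentiable in $(\tau,\bx)$ and
\begin{equation}\label{eq:dgamma}
\frac{\partial\varphi}{\partial\gamma}=F(\gamma+\tau,\varphi,\theta)-\frac{\partial\varphi}{\partial x}F(\gamma,x,\theta).
\end{equation}
Under Assumption~\ref{as:lip}, $\partial\varphi/\partial x$ and $\partial\varphi/\partial\theta$ solve linear variational equations whose coefficients are locally Lipschitz in $(\tau,\bx)$.
Gronwall's inequality shows that they are locally Lipschitz, and \eqref{eq:dgamma} gives the same for $\partial\varphi/\partial\gamma$.
The chain rule yields the claim for $G_i$.
For $J$, apply the same argument with the integral appended to the state.
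\end{proof}

We now state the result of \cite{sh2} that is to be improved.
For each $i\in\SI$, let $\alpha_i$ be an extended class-$\mathcal K$ function, where $\alpha_\tau=\alpha_\rs$ for all $\tau\in[0,T]$, and $\alpha_\rb$ denotes the function assigned to $\psi_\rt$.
Let $Q\triangleq\operatorname{diag}(Q_\omega,q_z)$ be symmetric positive definite, let $\lambda\ge0$, and define
\[
\SJ(\hat v;\bx)\triangleq c(\bx)\hat v+\hat v^\top Q\hat v,\qquad c(\bx)\triangleq\begin{bmatrix}\frac{\partial J}{\partial\theta}(\bx)&\lambda\end{bmatrix}.
\]
For $\rho=0$, let $\ST(\bx)$ be the set of minimizers of $\tau\mapsto G_\tau(\bx)$, and let $K(\bx)$ be the set of $\hat v\in\Omega\times\SZ$ such that
\begin{equation}\label{eq:K}
\dot G_i(\bx,\hat v)+\alpha_i(G_i(\bx))\ge0\quad\text{for all }i\in\ST(\bx)\cup\SI_0.
\end{equation}
The control $v_*(\bx)$ of \cite{sh2} minimizes $\SJ(\cdot\,;\bx)$ on $K(\bx)$.
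Assumptions 1 and 2 of \cite{sh2} are
\begin{equation}\label{eq:old}
L_{f_\rb}h_\rb+\alpha_\rb(h_\rb)\ge0,\qquad L_{f_\rb}h_\rs+\alpha_\rs(h_\rs)\ge0\qquad\text{on }\SC_\rb,
\end{equation}
where $L_{f_\rb}h\triangleq h'f_\rb$.
Given \eqref{eq:blend} and \eqref{eq:old}, \cite[Cor.~2]{sh2} states that if \eqref{eq:aug} with $v=v_*$ has a unique solution on $[0,t_{\rm m})$ from $\bx_0\in\Psi$, then it stays in $\Psi$, with $\gamma(t)\le T$ if $\gamma_0\le T$.
The first inequality in \eqref{eq:old} implies Assumption~\ref{as:backup} if $0$ is a regular value of $h_\rb$.
Our theorems require no counterpart of the second inequality.

\section{Safe Optimal Flow Control}\label{sec:control}

\subsection{Design of the Controls $\omega$ and $z$}

Fix any $\bar\gamma>T$, and define the \textit{fallback}
\[
v_\rb(\bx)\triangleq\Big(0,\ \sat\frac{\bar\gamma-\gamma}{\bar\gamma-T}\Big),
\]
which executes the current plan without changing it.
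The next result is a trajectory version of \cite[Thm.~2]{sh2}.

\begin{lemma}\rm\label{lem:fallback}
Let Assumption~\ref{as:backup} hold, and let $\bx_0\in\Psi_\rho$.
Then, the solution to \eqref{eq:aug} from $\bx_0$ with the constant control $v_\rb(\bx_0)$ is in $\Psi_\rho$ for all $t\ge0$.
In particular, $\dot G_i(\bx_0,v_\rb(\bx_0))\ge0$ if $G_i(\bx_0)=0$.
Furthermore, for all $\tau\in[0,T]$,
\begin{equation}\label{eq:shift}
\frac{\partial\varphi}{\partial\bx}(\tau;\bx_0)[\bar f(\bx_0)+\bar gv_\rb(\bx_0)]=\frac{\partial\varphi}{\partial\tau}(\tau;\bx_0).
\end{equation}
\end{lemma}

\begin{proof}
Let $y$ solve $\dot y=F(\gamma_0+t,y,\theta_0)$ with $y(0)=x_0$.
On $[0,T]$, $y=\varphi(\cdot\,;\bx_0)$.
Since $y(T)\in\SC_\rb$, \eqref{eq:tail} and Assumption~\ref{as:backup} imply that $y(t)\in\SC_\rb$ for all $t\ge T$.
Hence, $h_\rs(y(t))\ge\rho\min\{t,T\}$ for all $t\ge0$.

If $\gamma_0\le T$, then $\gamma(t)=\gamma_0+t$.
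Otherwise, both $\gamma(t)$ and $\gamma_0+t$ exceed $T$.
In either case, $F(\gamma(t)+\tau,\cdot,\theta_0)=F(\gamma_0+t+\tau,\cdot,\theta_0)$ for all $t,\tau\ge0$.
Thus, $x(t)=y(t)$ and $\varphi(\tau;\bx(t))=y(t+\tau)$.
Since $\theta$ is constant and $\gamma$ is nondecreasing, it follows that $\bx(t)\in\Psi_\rho$.
Differentiating at $t=0$ yields the remaining claims.
\end{proof}

Let $\eps>0$, $\mu\ge0$, and let $N$ be a positive integer.
Let $\SV\subseteq\Omega\times\SZ$ be a compact convex set that contains $\{0\}\times[0,1]$.
Define $\tau_j\triangleq jT/N$ and $\SI_N\triangleq\{\tau_0,\ldots,\tau_N\}\cup\SI_0$.
For $i\in\SI$, define
\[
\ell_i(\bx,\hat v)\triangleq\dot G_i(\bx,\hat v)+\alpha_i(G_i(\bx))+\mu_i(\bx),
\]
where $\mu_\tau(\bx)\triangleq\mu[G_\tau(\bx)-\min_jG_{\tau_j}(\bx)]_+$ for $\tau\in[0,T]$, and $\mu_i\triangleq0$ for $i\in\SI_0$.
The term $\mu_\tau$ relaxes the path constraints that are not minimal, like the gap relaxation in \cite{uzun}.
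We use $\mu>0$ only to recover $v_*$ in Proposition~\ref{prop:limit}.

Let $e\colon\SO\to[0,\infty)$ be a continuous bound on the horizon-sampling error, that is,
\begin{equation}\label{eq:e}
\min_{\tau\in[0,T]}\ell_\tau(\bx,\hat v)\ge\min_{0\le j\le N}\ell_{\tau_j}(\bx,\hat v)-e(\bx)\quad\text{for all }(\bx,\hat v)\in\Psi_\rho\times\SV.
\end{equation}
If $\ell_\tau$ is $L_\ell$-Lipschitz in $\tau$, then $e=L_\ell T/(2N)$ is such a bound.
A bound always exists: take the maximum over $\hat v\in\SV$ of the difference between the two minima.
This choice is locally Lipschitz if Assumption~\ref{as:lip} holds and $\alpha_\rs$ is locally Lipschitz.
Whenever Assumption~\ref{as:lip} is invoked, the design functions $\alpha_i$ and $e$ are taken to be locally Lipschitz.

Next, define
\[
B(\bx)\triangleq\SJ(v_\rb(\bx);\bx)+\tfrac14c(\bx)Q^{-1}c(\bx)^\top\ge0,
\]
which is the amount by which the cost of the fallback exceeds the unconstrained minimum of $\SJ$.
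Consider
\begin{equation}\label{eq:qp}
\begin{aligned}
P_*(\bx)\triangleq\min_{\hat v\in\SV,\ \sigma}\quad&\SJ(\hat v;\bx)-\SJ(v_\rb(\bx);\bx)+\frac{1+B(\bx)}{\eps^2}\sum_{i\in\SI_N}\sigma_i^2\\
\text{subject to}\quad&\ell_i(\bx,\hat v)+\sigma_i\ge2\eps+e(\bx),\qquad i\in\SI_N.
\end{aligned}
\end{equation}
This program is strongly convex and feasible for all $\bx\in\SO$, and it is a QP if $\SV$ is a polytope.
Let $\tilde v(\bx)$ be the $\hat v$-component of its minimizer, and define the control
\begin{equation}\label{eq:control}
v_\eps(\bx)\triangleq[1-\chi(\bx)]v_\rb(\bx)+\chi(\bx)\tilde v(\bx),\qquad\chi(\bx)\triangleq\sat\frac{-P_*(\bx)}{\eps}.
\end{equation}
Note that $v_\eps(\bx)\in\SV$.
The next result shows that the sign of the optimal value certifies every constraint, including those that were not sampled.

\begin{lemma}\rm\label{lem:cert}
Let $\bx\in\Psi_\rho$.
If $\chi(\bx)>0$, then $\ell_i(\bx,\tilde v(\bx))>\eps$ for all $i\in\SI$.
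\end{lemma}

\begin{proof}
Since $P_*(\bx)<0$, the optimal $\sigma$ satisfies $(1+B)\eps^{-2}\|\sigma\|^2<\SJ(v_\rb;\bx)-\SJ(\tilde v;\bx)\le B$.
Thus, $\|\sigma\|<\eps$, which implies that $\ell_i(\bx,\tilde v)>\eps+e(\bx)$ for all $i\in\SI_N$.
The result follows from \eqref{eq:e}.
\end{proof}

\subsection{Well-Posedness and Safety}

The following theorem is the first main result.

\begin{theorem}\rm\label{thm:main}
Let Assumptions~\ref{as:backup} and~\ref{as:complete} hold.
For all $\eps>0$, $\mu\ge0$, $N\ge1$, and continuous $e\ge0$ satisfying \eqref{eq:e}, the control \eqref{eq:control} has the following properties:
\begin{enumerate}
\item For all $\bx\in\SO$, $\SJ(v_\eps(\bx);\bx)\le\SJ(v_\rb(\bx);\bx)$.
Moreover, $\SJ(v_\eps(\bx);\bx)\le\SJ(\hat v;\bx)+\eps/4$ for every $\hat v\in\SV$ such that $\ell_i(\bx,\hat v)\ge2\eps+e(\bx)$ for all $i\in\SI_N$.
\item $v_\eps$ is continuous on $\SO$.
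For every $\bx_0\in\Psi_\rho$, \eqref{eq:aug} with $v=v_\eps$ has a continuously differentiable solution on $[0,\infty)$ such that $\bx(t)\in\Psi_\rho$ and $\gamma(t)\le\max\{\gamma_0,\bar\gamma\}$ for all $t\ge0$.
\item If Assumption~\ref{as:lip} also holds, then $v_\eps$ is locally Lipschitz on $\SO$, the solution is unique, and $\Psi_\rho$ is forward invariant.
\end{enumerate}
\end{theorem}

\begin{proof}
To prove {\it(a)}, note that convexity of $\SJ$ yields
\[
\SJ(v_\eps;\bx)-\SJ(v_\rb;\bx)\le\chi[\SJ(\tilde v;\bx)-\SJ(v_\rb;\bx)]\le\chi P_*\le\min\{0,P_*+\eps/4\}.
\]
The last inequality is immediate if $P_*\notin(-\eps,0)$, and otherwise it follows from $(P_*+\eps/2)^2\ge0$.
For the stated $\hat v$, the pair $(\hat v,0)$ is feasible in \eqref{eq:qp}.
Hence, $P_*\le\SJ(\hat v;\bx)-\SJ(v_\rb;\bx)$, which proves {\it(a)}.

To prove {\it(b)}, eliminate $\sigma$ from \eqref{eq:qp} by $\sigma_i=[2\eps+e-\ell_i]_+$.
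Lemmas~\ref{lem:soft} and~\ref{lem:reg} then imply that $\tilde v$, $P_*$, and $v_\eps$ are continuous.
Let $\bx\in\Psi_\rho$ and $\nu\triangleq\bar f(\bx)+\bar gv_\eps(\bx)$.
We verify \eqref{eq:tangent} in two cases.

First, let $\chi(\bx)=0$.
Lemma~\ref{lem:fallback} provides a curve in $\Psi_\rho$ with initial point $\bx$ and initial velocity $\nu$, which implies \eqref{eq:tangent}.

Next, let $\chi(\bx)>0$.
If $G_i(\bx)=0$, then $\alpha_i(G_i(\bx))=\mu_i(\bx)=0$, and Lemmas~\ref{lem:fallback} and~\ref{lem:cert} imply that
\[
G_i'(\bx)\nu=(1-\chi)\dot G_i(\bx,v_\rb)+\chi\ell_i(\bx,\tilde v)>\chi\eps.
\]
Thus, the open set $\mathcal A\triangleq\{i\in\SI\colon G_i'(\bx)\nu>\chi\eps\}$ contains every index with $G_i(\bx)=0$.
By uniform continuity, $G_i'(\bx+t\nu)\nu>0$ for all $i\in\mathcal A$ and all sufficiently small $t\ge0$.
On the compact set $\SI\setminus\mathcal A$, $G_i(\bx)$ has a positive lower bound.
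Therefore, $\bx+t\nu\in\Psi_\rho$ for all sufficiently small $t\ge0$, which implies \eqref{eq:tangent}.

Lemma~\ref{lem:nagumo} now yields a solution in $\Psi_\rho$ on $[0,t_{\rm m})$.
Suppose that $t_{\rm m}<\infty$.
Since $\SV$ is bounded, $\theta$ and $\gamma$ are bounded.
Since $x(t)\in\SC_\rs$ and $u(t)\in\SU$, Assumption~\ref{as:complete} implies that $x$ is bounded, which contradicts Lemma~\ref{lem:nagumo}.
Hence, $t_{\rm m}=\infty$.

If $\gamma\ge\bar\gamma$, then $v_\rb=0$, and \eqref{eq:tail} implies that $\partial J/\partial\theta=0$.
In this case, {\it(a)} shows that $v_\eps=(\omega,z)$ satisfies $\lambda z+q_zz^2\le0$.
Thus,
\begin{equation}\label{eq:z}
z\le0\quad\text{whenever }\gamma\ge\bar\gamma,
\end{equation}
which gives the bound on $\gamma(t)$ and proves {\it(b)}.

Finally, under Assumption~\ref{as:lip}, Lemmas~\ref{lem:soft} and~\ref{lem:reg} imply that $v_\eps$ and $\bar f$ are locally Lipschitz on the open set $\SO$.
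Hence, the solution in {\it(b)} is the only solution, which proves {\it(c)}.
\end{proof}

With $\rho=0$, Theorem~\ref{thm:main} applies to the whole set $\Psi$ of \cite{sh2}, however coarse the grid is.
The bound $\bar\gamma$ is larger than the bound $T$ in \cite{sh2}, but it can be arbitrarily close to $T$, and all $\gamma\ge T$ produce the same executed control and prediction.

The fallback alone is also safe, so it is important that $v_\eps$ retains the optimization in \cite{sh2}.
The next result shows that it does, including on the boundary of $\Psi$.

\begin{proposition}\rm\label{prop:limit}
Let Assumptions~\ref{as:backup} and~\ref{as:complete} and \eqref{eq:old} hold, let $\rho=0$, and let $\bx\in\Psi$.
Then, $v_\eps(\bx)\in K(\bx)$.
If, in addition, $\SV$ contains $v_*(\bx)$ and a point $v_\circ$ that satisfies \eqref{eq:K} strictly, then $v_\eps(\bx)\to v_*(\bx)$ along every sequence of tunings such that $\eps\to0$, $\mu\to\infty$, $N\to\infty$, and $e(\bx)\to0$.
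\end{proposition}

\begin{proof}
As in \cite[Thm.~2]{sh2}, $v_\rb\in K(\bx)$.
Specifically, \eqref{eq:shift} implies that $\dot G_\tau(\bx,v_\rb)=\frac{\partial}{\partial\tau}h_\rs(\varphi(\tau;\bx))$, which is nonnegative at each minimizer $\tau<T$.
The conditions for $\tau=T$ and for $\psi_\rt$ follow from \eqref{eq:old} and \eqref{eq:shift}, and those for $k_j$ and $\gamma$ are immediate.
Since $\mu_\tau(\bx)=0$ on $\ST(\bx)$, Lemma~\ref{lem:cert} implies that $\tilde v\in K(\bx)$ if $\chi>0$.
Thus, $v_\eps\in K(\bx)$ by convexity.

Next, let $a\in(0,1)$ and $\hat v\triangleq(1-a)v_*+av_\circ$.
The left side of \eqref{eq:K} has a positive lower bound on an open neighborhood of $\ST(\bx)\cup\SI_0$ in $\SI$.
Outside this neighborhood, $G_\tau(\bx)-\psi_\rs(\bx)$ has a positive lower bound.
Since $\min_jG_{\tau_j}(\bx)\to\psi_\rs(\bx)$, it follows that $\mu_\tau(\bx)\to\infty$ uniformly there.
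Hence, Theorem~\ref{thm:main}{\it(a)} eventually applies to $\hat v$, and letting $a\downarrow0$ yields $\limsup\SJ(v_\eps;\bx)\le\SJ(v_*;\bx)$.
Since $v_\eps\in K(\bx)$, optimality of $v_*$ implies that
\[
(v_\eps-v_*)^\top Q(v_\eps-v_*)\le\SJ(v_\eps;\bx)-\SJ(v_*;\bx),
\]
which proves convergence.
\end{proof}

\section{Sampled QP Implementation}\label{sec:hold}

Suppose that \eqref{eq:qp} is solved only at \textit{update times} $0=t_0<t_1<\cdots$, where $t_j\to\infty$ and $t_{j+1}-t_j\le T_\rh$.
Let $\hat t$ be the latest update time not exceeding $t$, and consider
\begin{equation}\label{eq:zoh}
v(t)=v_\eps(\bx(\hat t)).
\end{equation}
Only $v$ is held.
The explicit law $u=\pi(\gamma,x;\theta)$ is still applied in continuous time, and predictions are assumed to be integrated exactly.

Assume that $\SC_\rs$ and $\Theta$ are compact, which implies that
\[
\SX\triangleq\{\bx\in\Psi_\rho\colon\gamma\le\bar\gamma+1\}
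\]
is compact.
Let $\bar v\triangleq\max_{\hat v\in\SV}\|\hat v\|\ge1$.
For locally Lipschitz $\alpha_i$, there exists $\Lambda>0$ such that $\alpha_i(G_i)+\mu G_i\le\Lambda G_i$ on $\SX$ for all $i\in\SI$.
The second main result shows that holding $v$ requires no reduction of the certified set.

\begin{theorem}\rm\label{thm:hold}
Let Assumptions~\ref{as:backup} and~\ref{as:lip} hold, and assume that $\SC_\rs$ and $\Theta$ are compact.
There exists $C_\rh>0$, independent of $\eps$, $\mu$, $N$, $e$, $\alpha_i$, $\SV$, and $\SJ$, with the following property.
If $\eps\in(0,1]$ and
\begin{equation}\label{eq:Th}
T_\rh\le\min\Big\{\frac1\Lambda,\ \frac{\eps}{C_\rh\bar v^2}\Big\},
\end{equation}
then for every $\bx_0\in\SX$, the system \eqref{eq:aug} with \eqref{eq:zoh} has a unique solution on $[0,\infty)$, and $\bx(t)\in\SX$ for all $t\ge0$.
\end{theorem}

\begin{proof}
Choose $\delta\in(0,1]$ such that the closed $\delta$-neighborhood of $\SX$ is in $\SO$.
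By Lemma~\ref{lem:reg}, there exists $L\ge1$ that bounds the norms and Lipschitz constants of $\bar f$ and of every $G_i'$ on this compact neighborhood.
There, for all $\hat v\in\SV$, $\|\bar f+\bar g\hat v\|\le2L\bar v$, and $\dot G_i(\cdot,\hat v)$ is $3L^2\bar v$-Lipschitz.
Let $C_\rh\triangleq9L^3/\delta$, and note that \eqref{eq:Th} implies $T_\rh\le\delta/(2L\bar v)$.

By induction, it suffices to consider one update at $\bx\in\SX$.
Evaluate $\chi$, $\tilde v$, $v_\rb$, and $v_\eps$ at $\bx$.
Let $y$ and $y_\rb$ be the solutions to \eqref{eq:aug} from $\bx$ with the constant controls $v_\eps$ and $v_\rb$, respectively.
On $[0,T_\rh]$, both exist, are unique, and stay in the $\delta$-neighborhood.
Since $\|v_\eps-v_\rb\|\le2\chi\bar v$ and $LT_\rh\le1/2$, the speed bound and Gronwall's inequality yield
\begin{equation}\label{eq:gron}
\|y(t)-\bx\|\le2L\bar vt,\qquad\|y(t)-y_\rb(t)\|\le4\chi\bar vt.
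\end{equation}

If $\chi=0$, then $y(t)=y_\rb(t)\in\Psi_\rho$ by Lemma~\ref{lem:fallback}.
Now let $\chi>0$ and $i\in\SI$.
Since $\mu_i(\bx)\le\mu G_i(\bx)$, Lemma~\ref{lem:cert} implies that $\dot G_i(\bx,\tilde v)\ge\eps-\Lambda G_i(\bx)$.
Since $\dot G_i$ is affine in its second argument, it follows from \eqref{eq:gron} that
\begin{align*}
\frac{\rm d}{{\rm d}t}\big[G_i(y)-(1-\chi)G_i(y_\rb)\big]
&=\chi\dot G_i(y,\tilde v)+(1-\chi)\big[\dot G_i(y,v_\rb)-\dot G_i(y_\rb,v_\rb)\big]\\
&\ge\chi\big[\eps-\Lambda G_i(\bx)-18L^3\bar v^2t\big].
\end{align*}
Integrating yields
\begin{equation}\label{eq:key}
G_i(y(t))\ge(1-\chi)G_i(y_\rb(t))+\chi(1-\Lambda t)G_i(\bx)+\chi t\,(\eps-9L^3\bar v^2t).
\end{equation}
Each term on the right is nonnegative by Lemma~\ref{lem:fallback} and \eqref{eq:Th}.
Thus, $y(t)\in\Psi_\rho$ for all $t\in[0,T_\rh]$.

Finally, if $\gamma\ge\bar\gamma$ at the update, then \eqref{eq:z} implies that $\gamma$ does not increase.
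Otherwise, $\gamma$ increases by at most $\bar vT_\rh\le1$.
Hence, $y(t)\in\SX$.
\end{proof}

The hold error in \eqref{eq:key} carries the same factor $\chi$ as the margin $\eps$.
This is why one update period works on all of $\SX$, even near states where no control points strictly inward.

\section{Closed-Loop Optimality}\label{sec:opt}

\subsection{A Bound on the Optimality Residual}

Assume that $\Theta$ is compact, and let $D\triangleq\max\{1,\operatorname{diam}\Theta\}$.
For $\bx\in\Psi_\rho$, consider the \textit{planning problem}
\begin{equation}\label{eq:plan}
J_*(x,\gamma)\triangleq\min\{J(x,\hat\theta,\gamma)\colon(x,\hat\theta,\gamma)\in\Psi_\rho\},
\end{equation}
and define the \textit{residual}
\begin{equation}\label{eq:gap}
\Gamma(\bx)\triangleq\max\Big\{-\frac{\partial J}{\partial\theta}(\bx)w\colon\|w\|\le D,\ G_i(\bx)+\frac{\partial G_i}{\partial\theta}(\bx)w\ge0\text{ for all }i\in\SI\Big\}.
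\end{equation}
This is a Frank--Wolfe gap \cite{lacoste} with linearized constraints.
It is nonnegative and upper semicontinuous.
By the minimax theorem,
\[
\Gamma(\bx)=\inf\Big\{D\Big\|\frac{\partial J}{\partial\theta}(\bx)-\sum_i\nu_i\frac{\partial G_i}{\partial\theta}(\bx)\Big\|+\sum_i\nu_iG_i(\bx)\Big\},
\]
where the infimum is over finitely supported multipliers $\nu_i\ge0$.
Thus, $\Gamma$ is the least Karush--Kuhn--Tucker residual of the current plan for \eqref{eq:plan}.

Theorem~\ref{thm:main}{\it(a)} compares $v_\eps$ with controls that have a margin.
To bound $\Gamma$, we must show that such controls remain available for all time.
We use the following assumption.

\begin{assumption}\rm\label{as:cq}
$\SC_\rs$ and $\Theta$ are compact, $\rho>0$, and $h_\rs>\rho T$ on $\SC_\rb$.
For each $\bx\in\SX$, there exists $w\in\R^d$ such that:
\begin{enumerate}
\item if $k_j(\theta)=0$, then $k_j'(\theta)w>0$;
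\item if $\psi_\rt(\bx)=0$, then $L_{f_\rb}h_\rb(\varphi(T;\bx))>0$ or $\frac{\partial\psi_\rt}{\partial\theta}(\bx)w>0$.
\end{enumerate}
\end{assumption}

Condition {\it(a)} holds if the $k_j$ are concave and are all positive at some point.
Condition {\it(b)} holds if $L_{f_\rb}h_\rb>0$ wherever $h_\rb=0$, as for a sublevel set of a strict Lyapunov function.
This sufficient condition fails for the braking backup in the car example of \cite{sh2}, and we do not claim that Assumption~\ref{as:cq} holds there.
The number $\rho$ can be arbitrarily small, and each $\bx\in\Psi$ with $\psi_\rs(\bx)>0$ is in $\Psi_\rho$ for all small $\rho$.
No qualification is imposed on the path constraints, because the term $\rho\tau$ makes them strictly feasible.

\begin{lemma}\rm\label{lem:slater}
Let Assumptions~\ref{as:backup} and~\ref{as:cq} hold.
Then, there exist $\eta\in(0,1]$ and $\kappa_0\ge1$ such that for each $\bx\in\SX$, there exists $w_\circ\in\R^d$ with $\|w_\circ\|\le1$ and
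\[
\dot G_i\big(\bx,v_\rb(\bx)+(w_\circ,0)\big)+\kappa_0G_i(\bx)\ge\eta\quad\text{for all }i\in\SI.
\]
\end{lemma}

\begin{proof}
Let $\bx\in\SX$.
If $G_\tau(\bx)=0$, then $\tau$ minimizes the path constraints, and $\tau<T$ because $\varphi(T;\bx)\in\SC_\rb$.
Thus, $\partial G_\tau/\partial\tau\ge0$, and \eqref{eq:shift} implies that
\[
\dot G_\tau(\bx,v_\rb)=\frac{\partial G_\tau}{\partial\tau}(\bx)+\rho\ge\rho.
\]
Under $v_\rb$, the rate of $\gamma$ is $1$ if $\gamma=0$, and the rate of each $k_j$ is $0$.
If $\psi_\rt(\bx)=0$, then Lemma~\ref{lem:fallback} implies that its rate is $L_{f_\rb}h_\rb(\varphi(T;\bx))\ge0$.
Since $G_i'(\bx)$ is bounded over $i\in\SI$, a sufficiently small positive multiple $w_\circ$ of the vector in Assumption~\ref{as:cq} satisfies $\|w_\circ\|\le1$ and $\dot G_i(\bx,v_\rb+(w_\circ,0))>0$ whenever $G_i(\bx)=0$.

Consequently, $G_i(\bx)$ has a positive lower bound on the compact set of indices for which this rate is nonpositive.
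Hence, there exists $\kappa\ge1$ such that $\min_{i\in\SI}[\dot G_i(\bx,v_\rb+(w_\circ,0))+\kappa G_i(\bx)]>0$.
By continuity, the same $w_\circ$ and $\kappa$ give a positive lower bound on a neighborhood of $\bx$.
Finitely many such neighborhoods cover $\SX$.
Since $G_i\ge0$ on $\SX$, we can take $\kappa_0$ to be the largest of their gains and $\eta$ to be the smallest of their lower bounds and $1$.
\end{proof}

Let $\Omega=\R^d$, and fix $q_z>0$, $\lambda\ge0$, and a compact interval $\SZ_0$ with $[0,1]\subseteq\SZ_0\subseteq\SZ$.
For a \textit{gain} $\kappa\ge\kappa_0$, consider the tuning
\begin{equation}\label{eq:tuning}
\alpha_i(a)=2\kappa a,\qquad Q_\omega=\kappa^{-2}I_d,\qquad\SV=[-2\kappa D,2\kappa D]^d\times\SZ_0,\qquad\mu=0,\qquad\eps=e=\eta/3.
\end{equation}
The following theorem is the third main result.

\begin{theorem}\rm\label{thm:opt}
Let Assumptions~\ref{as:backup}, \ref{as:lip}, and~\ref{as:cq} hold, and let $\Omega=\R^d$.
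There exists $C>0$ such that the following holds for all $\kappa\ge\kappa_0$, $N\ge C\kappa$, and $\bx_0\in\SX$.
Apply $v_\eps$ with the tuning \eqref{eq:tuning}, either continuously, in which case $\hat t\triangleq t$, or through \eqref{eq:zoh} with $T_\rh\le1/(C\kappa^2)$.
Then, the solution exists, is unique, and is in $\SX$ on $[0,\infty)$, and for all $t_{\rm b}>t_{\rm a}\ge0$,
\begin{equation}\label{eq:rate}
\int_{t_{\rm a}}^{t_{\rm b}}\Gamma(\bx(\hat t))\,{\rm d}t\le\frac{C(1+t_{\rm b}-t_{\rm a})}{\kappa}.
\end{equation}
If, in addition, $\Theta$ is convex and, as functions of $\theta\in\Theta$, $J$ is convex and every $G_i$ is concave, then \eqref{eq:rate} holds with $\Gamma$ replaced by $J-J_*$.
\end{theorem}

\begin{proof}
Let $C_1,C_2,\ldots$ denote constants independent of $\kappa$, $N$, $T_\rh$, and $\bx_0$.
We have $\bar v\le C_1\kappa$, and we can take $\Lambda=2\kappa$.
By \eqref{eq:tail}, $\ell_\tau$ does not depend on $\gamma$ for $\gamma\ge T$.
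Thus, Lemma~\ref{lem:reg} and compactness of $\SX$ imply that $\ell_\tau$ is $C_2\kappa$-Lipschitz in $\tau$ on $\Psi_\rho\times\SV$.
For sufficiently large $C$, the conditions on $N$ and $T_\rh$ therefore imply \eqref{eq:e} and \eqref{eq:Th}.
Existence, uniqueness, and $\bx(t)\in\SX$ follow from Theorems~\ref{thm:main} and~\ref{thm:hold}.

Let $\bx\in\SX$, let $w_\circ$ be given by Lemma~\ref{lem:slater}, and let $w_*$ attain the maximum in \eqref{eq:gap}.
Define $\hat v\triangleq v_\rb+(w_\circ+\kappa w_*,0)$.
Since $\|w_\circ+\kappa w_*\|\le2\kappa D$, it follows that $\hat v\in\SV$.
For all $i\in\SI$,
\[
\ell_i(\bx,\hat v)=\Big[\dot G_i\big(\bx,v_\rb+(w_\circ,0)\big)+\kappa G_i\Big]+\kappa\Big[G_i+\frac{\partial G_i}{\partial\theta}w_*\Big]\ge\eta=2\eps+e.
\]
Writing $v_\eps(\bx)=(\omega,z)$, Theorem~\ref{thm:main}{\it(a)} yields
\[
\frac{\partial J}{\partial\theta}\omega+\lambda z\le\SJ(\hat v;\bx)+\frac\eps4\le-\kappa\Gamma(\bx)+\Big\|\frac{\partial J}{\partial\theta}\Big\|+4D^2+q_z+\lambda+\frac\eps4.
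\]
Since $z\in\SZ_0$, and $J'$ and $\bar f$ are bounded on $\SX$, it follows that
\begin{equation}\label{eq:descent}
J'(\bx)[\bar f(\bx)+\bar gv_\eps(\bx)]\le C_3-\kappa\Gamma(\bx).
\end{equation}

For fixed $v\in\SV$, the function $J'[\bar f+\bar gv]$ is $C_4\kappa$-Lipschitz on $\SX$.
Also, $\|\bx(t)-\bx(\hat t)\|\le C_5\kappa(t-\hat t)$, and $t-\hat t\le\kappa^{-2}$ if $C\ge1$.
Thus, in both implementations, \eqref{eq:descent} implies that for almost all $t\ge0$,
\begin{equation}\label{eq:dJ}
\frac{\rm d}{{\rm d}t}J(\bx(t))\le C_3+C_4C_5-\kappa\Gamma(\bx(\hat t)).
\end{equation}
Integrating \eqref{eq:dJ} yields \eqref{eq:rate}, provided that $C$ is also at least $C_3+C_4C_5$ and $\max_\SX J-\min_\SX J$.

In the convex case, let $\theta_*$ attain the minimum in \eqref{eq:plan}.
Concavity of $G_i$ implies that $w=\theta_*-\theta$ is feasible in \eqref{eq:gap}, and convexity of $J$ then implies that $J(\bx)-J_*(x,\gamma)\le\Gamma(\bx)$.
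\end{proof}

The bound \eqref{eq:rate} holds on every time window, and it does not require a stabilizing terminal cost.
Taking $\kappa$ of order $T_\rh^{-1/2}$ shows that one QP with $O(T_\rh^{-1/2})$ constraints per update gives exact safety and an average residual $O(T_\rh^{1/2})$ on each window of length at least $1$.
The constants depend on $\rho$, and they come from compactness rather than from explicit formulas.
The convex case includes linear $f$, $\pi$ affine in $(x,\theta)$, convex $R$ and $W$, and concave $h_\rs$, $h_\rb$, and $k_j$.

\subsection{Design of $\pi$ Such That the Plan Does Not Shrink}

The planning problem \eqref{eq:plan} is posed at the current time shift, and it becomes trivial if $\gamma$ reaches $T$.
This subsection keeps $\gamma$ small.

Let $\SU=\{u\colon a_j^\top u+b_j\ge0,\ j=1,\ldots,q\}$ be bounded, and assume that some point satisfies these inequalities strictly.
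Let $p\ge3$, $T_\rp\triangleq T/p$, and $\beta_l(s)\triangleq[1-|s/T_\rp-l|]_+$.
Let $\theta$ consist of pairs $(\theta_l,\vartheta_l)\in\R^m\times\R$ for $l=0,\ldots,p-1$, and define
\begin{equation}\label{eq:spline}
\pi(s,x;\theta)\triangleq\Big[1-\sum_{l=0}^{p-1}\beta_l(s)\vartheta_l\Big]u_\rb(x)+\sum_{l=0}^{p-1}\beta_l(s)\theta_l.
\end{equation}
Let the parameter constraints be the affine functions $\vartheta_l$, $1-\vartheta_l$, and $a_j^\top\theta_l+b_j\vartheta_l$.
Then, $\theta\in\Theta$ if and only if $\vartheta_l\in[0,1]$ and $\theta_l\in\vartheta_l\SU$ for all $l$.
Hence, $\Theta$ is compact, Assumption~\ref{as:cq}{\it(a)} can be satisfied at every $\theta\in\Theta$, and \eqref{eq:spline} is a convex combination of points of $\SU$ that satisfies \eqref{eq:tail}.
With all $\vartheta_l=1$, \eqref{eq:spline} is an arbitrary $\SU$-valued linear spline with knots $lT_\rp$ on $[0,T-T_\rp]$.

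Let $S\theta$ be obtained by deleting the first pair of $\theta$ and appending $(0,0)$.
Whenever $\gamma$ reaches $T_\rp$, we \textit{reset} $(\theta,\gamma)$ to $(S\theta,0)$ and recompute $v_\eps$.

\begin{corollary}\rm\label{cor:renew}
Consider \eqref{eq:spline} with resets, and let $\gamma_0\in[0,T_\rp)$.
Under their respective hypotheses, Theorems~\ref{thm:main}, \ref{thm:hold}, and~\ref{thm:opt} remain valid, with solutions that are piecewise continuously differentiable.
Furthermore, $u$ is continuous, consecutive resets are at least $T_\rp/\bar v$ apart, and $\gamma(t)\in[0,T_\rp]$ for all $t\ge0$.
\end{corollary}

\begin{proof}
For $s\ge0$, we have $\beta_0(s+T_\rp)=0$ and $\beta_l(s+T_\rp)=\beta_{l-1}(s)$ for $l\ge1$.
Thus, $\pi(s+T_\rp,x;\theta)=\pi(s,x;S\theta)$, and a reset does not change $u$, $\varphi$, or $J$.
Since $S\Theta\subseteq\Theta$, it also preserves membership in $\Psi_\rho$.
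Since $|z|\le\bar v$, resets are separated as stated, so the solutions between them concatenate to a solution on $[0,\infty)$.
Finally, $J(\bx(t))$ is continuous at resets, so \eqref{eq:dJ} can be integrated across them.
\end{proof}

Thus, the spline can always be assigned on at least the first $T-2T_\rp$ time units of the prediction.
Each reset places $\bx$ on the boundary of $\Psi_\rho$, so this construction relies on the fact that the preceding theorems include boundary states.

\section{Application to a Single Integrator}\label{sec:example}

This section shows that the conclusions of Theorem~\ref{thm:main} can fail for $v_*$.
Consider $\dot x=u$, where
\[
\SU=[-2,7],\qquad h_\rs(x)=x,\qquad h_\rb(x)=x-1,\qquad u_\rb=0,\qquad T=5.
\]
Let $\pi$ be given by \eqref{eq:blend}, where $u_\rp(s;\theta)=\theta+\min\{s,5\}$, $k_1(\theta)=4-\theta^2$, and $\xi=0$ on $[0,4]$.
Let $R=W=0$, $\lambda=2q_z$, and $\Omega=\SZ=\R$, so that the unconstrained minimizer of $\SJ$ is $(0,-1)$.
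Let $\rho=0$ and $\bx_0=(0,-1,1)$.

Near $\bx_0$, the executed control is $u=\theta+\gamma$, and
\begin{equation}\label{eq:exflow}
\varphi(\tau;\bx)=x+u\tau+\tau^2/2\quad\text{for }\tau\in[0,2],
\end{equation}
while $\varphi$ is nondecreasing on $[2,5]$.
Hence, $\psi_\rt$, $k_1$, and $\gamma$ are positive near $\bx_0$, and $\Psi$ is locally given by $x\ge[-u]_+^2/2$.
Let $\alpha_\rs(a)=a$, and let the remaining $\alpha_i$ be linear, with slopes large enough that $(0,-1)$ satisfies \eqref{eq:K} for $i\in\SI_0$ near $\bx_0$.
Since $f_\rb=0$, \eqref{eq:old} holds.
Assumptions~\ref{as:backup}--\ref{as:lip} also hold.

Recall that the QP implemented in \cite[Sec.~VI]{sh2} imposes $\dot G_\tau(\bx,\hat v)+\alpha_\rs(\psi_\rs(\bx))\ge0$ at those $\tau$ that minimize $G_\tau(\bx)$ over the grid $\{\tau_0,\ldots,\tau_N\}$.

\begin{proposition}\rm\label{prop:example}
For this system, the following statements hold:
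\begin{enumerate}
\item Equation \eqref{eq:aug} with $v=v_*$ has no absolutely continuous solution from $\bx_0\in\Psi$ on any interval of positive length.
\item For every $N$, the QP implemented in \cite{sh2} is infeasible on a nonempty open subset of the interior of $\Psi$.
\item If $(\omega,z)$ is a continuous feedback on $\Psi$ that admits a solution in $\Psi$ from every point of $\Psi$, then $\omega(\bx_0)+z(\bx_0)\ge1$.
In contrast, $v_*(\bx_0)=(0,-1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
To prove {\it(a)}, let $\bx\in\Psi$ be near $\bx_0$ with $u\ge0$.
Then, \eqref{eq:exflow} implies that $\ST(\bx)=\{0\}$, and the path condition in \eqref{eq:K} is $u+x\ge0$, which holds for every $\hat v$.
Thus, $v_*(\bx)=(0,-1)$.
Now suppose that a solution exists.
It lies in the domain $\Psi$ of $v_*$, and for small times, $\dot u=-1$ at almost every time at which $u\ge0$.
Since $u(0)=0$, it follows that $u\le0$.
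Since $\dot x=u$, $x(0)=0$, and $x\ge0$, it follows that $u\equiv0$, which contradicts $\dot u=-1$.

To prove {\it(b)}, consider the states near $\bx_0$ such that $-T/(2N)<u<0$ and $u^2/2<x<-u$.
They form a nonempty open subset of $\Psi$.
By \eqref{eq:exflow} and monotonicity on $[2,5]$, the only grid minimizer is $\tau_0=0$.
The corresponding constraint is $u+\psi_\rs(\bx)\ge0$, which fails for every $\hat v$ because $\psi_\rs(\bx)\le x<-u$.

To prove {\it(c)}, consider a state near $\bx_0$ with $u<0$ and $x=u^2/2$.
A solution that stays in $\Psi$ must initially satisfy
\[
0\le\frac{\rm d}{{\rm d}t}\Big(x-\frac{u^2}{2}\Big)=u(1-\omega-z),
\]
which implies that $\omega+z\ge1$.
These states accumulate at $\bx_0$, so the claim follows from continuity.
\end{proof}

Part {\it(a)} shows that the existence hypothesis of \cite[Cor.~2]{sh2} cannot be removed without changing the control.
Part {\it(c)} shows that the strict feasibility hypothesis of Proposition~\ref{prop:limit} cannot be dropped, since no sequence of continuous safe feedbacks converges to $v_*$ at $\bx_0$.
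For the same system, Theorem~\ref{thm:main} gives a unique solution in $\Psi$ on $[0,\infty)$ from every point of $\Psi$ and for every $N$.

\end{document}
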